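\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}{Fact}

\begin{document}
\begin{frontmatter}
\title{On Fr\'echet differentiability of strongly cone paraconvex mappings and the Schur property of the ordering cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which closed convex cones $K$ in a Banach space $Y$ all strongly cone paraconvex mappings from Asplund spaces into $Y$ are Fr\'echet differentiable on dense $G_\delta$ sets. It is always necessary that $K$ be normal and contain no weakly null sequence of unit vectors. These two conditions are sufficient if $Y$ does not contain $\ell_1$, and then they mean that $K$ has a bounded base. They are also sufficient under a countability condition on the weak topology of $Y$, which holds in $L_1(\mu)$, in the trace class and in Schur spaces. In general they are not sufficient: we construct such a cone in $C[0,1]$ together with a Lipschitz cone convex mapping on the unit ball of $\ell_2$ which is nowhere Fr\'echet differentiable. For reflexive $Y$, the analogous G\^ateaux statement holds on all Asplund spaces exactly when $K$ is normal and has a base.
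\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $X$ and $Y$ be real Banach spaces, let $\Omega\subset X$ be open and convex, and let $K\subset Y$ be a closed convex cone. We write $y\le_K z$ for $z-y\in K$. Throughout, $\alpha:[0,\infty)\to[0,\infty)$ is nondecreasing and $\alpha(t)/t\to0$ as $t\to0^+$.

\begin{definition}[\cite{R11}]
A continuous mapping $f:\Omega\to Y$ is \emph{strongly cone paraconvex} if, for some such $\alpha$ and some $k\in K$,
\begin{equation}\label{para}
f(\lambda x+(1-\lambda)y)\le_K\lambda f(x)+(1-\lambda)f(y)+\min\{\lambda,1-\lambda\}\,\alpha(\|x-y\|)\,k
\end{equation}
whenever $x,y\in\Omega$ and $0\le\lambda\le1$. If $\alpha\equiv0$, then $f$ is called \emph{$K$-convex}.
\end{definition}

The usual multiplicative constant has been absorbed in $\alpha$. The case $Y=\mathbb R$, $K=[0,\infty)$ gives strongly paraconvex functions, to which Rolewicz extended Asplund's theorem.

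\begin{theorem}[\cite{R05}]\label{th:rol}
A strongly paraconvex function on an open convex subset $\Omega$ of an Asplund space is Fr\'echet differentiable on a dense $G_\delta$ subset of $\Omega$.
\end{theorem}

\cite{R11} carried this result, and its G\^ateaux counterpart for separable $X$, over to pointed cones in $Y=\mathbb R^n$. His Problem 4 asks what happens when $Y$ is infinite dimensional. We say that \emph{Asplund's theorem holds for $K$} if the conclusion of Theorem \ref{th:rol} is true for all strongly cone paraconvex mappings from open convex subsets of Asplund spaces into $Y$.

Several sufficient conditions are known. \cite{BL} considered separable $X$ and separable reflexive $Y$. They obtained generic G\^ateaux differentiability for normal cones and locally order bounded mappings, and generic Fr\'echet differentiability when $X$ is Asplund and $K$ has a bounded base. For $K$-convex mappings the use of a bounded base goes back to \cite{B82}, and order bounded mappings were studied in \cite{B86}. \cite{VZ} proved generic Fr\'echet differentiability of $K$-convex mappings when $Y$ is countably Daniell and the space of operators $L(X,Y)$ is separable.

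Here we look for a condition which is also necessary, with no lattice structure assumed. We say that $K$ has the \emph{Schur property} if every weakly null sequence in $K$ is norm null. For the positive cone of a Banach lattice this is the well-known positive Schur property. We prove the following.
\begin{itemize}
\item If Asplund's theorem holds for $K$, then $K$ is normal and has the Schur property. The converse is true for every cone in $Y$, provided that $Y$ does not contain $\ell_1$ or has property (N) of Definition \ref{def:N} (Theorem \ref{th:F}). This covers reflexive spaces, $c_0$, $L_1(\mu)$, the trace class, Schur spaces and all their subspaces.
\item The converse is false in $C[0,1]$, even for a cone with interior points and an order bounded $K$-convex mapping on a ball in Hilbert space (Theorem \ref{th:ex}).
\item For reflexive $Y$, generic G\^ateaux differentiability on all Asplund spaces, separable or not, holds exactly when $K$ is normal and has a base (Theorem \ref{th:G}).
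\end{itemize}
The second result is the hardest. The classical nowhere Fr\'echet differentiable convex operator $(x_n)\mapsto(|x_n|)$ on $\ell_2$ is built on a weakly null sequence in the cone. Theorem \ref{th:F} says that for normal cones in the spaces listed above there is no other obstruction. Theorem \ref{th:ex} exhibits an obstruction of a different kind. We do not obtain a characterization valid in every $Y$.

Section \ref{s:pre} collects the tools. Sections \ref{s:G} and \ref{s:F} contain the characterizations, and Section \ref{s:ex} contains the construction in $C[0,1]$.

\section{Preliminary facts}\label{s:pre}

We denote by $B_X$ the closed unit ball of $X$, by $B(x,r)$ an open ball, and by $K^*$ the set of functionals in $Y^*$ which are nonnegative on $K$. The cone $K$ is \emph{normal} if there is $\gamma\ge1$ such that $0\le_Ky\le_Kz$ implies $\|y\|\le\gamma\|z\|$. In that case $K$ is pointed and, by Krein's theorem (see \cite{AT}), $Y^*=K^*-K^*$. Hence
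\begin{equation}\label{krein}
\text{for each }y^*\in Y^*\text{ there is }\ell\in K^*\text{ with }|y^*|\le\ell\text{ on }K.
\end{equation}
The cone has a \emph{base} if some $\ell\in Y^*$ is positive on $K\setminus\{0\}$. It has a \emph{bounded base} if some $\ell\in Y^*$ satisfies $\ell(y)\ge\|y\|$ on $K$. A cone with a bounded base is normal and has the Schur property.

\begin{fact}\label{f:dan}
Let $K$ be normal. If $K$ has the Schur property, or if $Y$ is reflexive, then every decreasing sequence $(z_n)$ in $K$ converges in norm.
\end{fact}
\begin{proof}
The sequence is weakly Cauchy because $Y^*=K^*-K^*$. In the first case the differences $z_{n_i}-z_{n_{i+1}}\in K$ are norm null for every subsequence, so $(z_n)$ is Cauchy. In the second case $(z_n)$ has a weak limit $z$. Some convex combination $w$ of its terms is as close to $z$ as we wish, and $0\le_Kz_n-z\le_Kw-z$ for large $n$.
\end{proof}

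Let $f$ satisfy \eqref{para}. For $h\in B_X$ and $t>0$ with $x+tB_X\subset\Omega$, put
\begin{gather*}
q_t(x,h)=\frac{f(x+th)-f(x)}t,\qquad D_t(x,h)=q_t(x,h)+q_t(x,-h),\\
d_t(x)=\sup_{h\in B_X}\|D_t(x,h)\|,\qquad \varepsilon(t)=\sup_{0<s\le t}\frac{\alpha(s)}s .
\end{gather*}
For $0<s\le t$, inequality \eqref{para} with $\lambda=s/t$ and with $\lambda=1/2$ gives (compare \cite{BL})
\begin{align}
q_s(x,h)&\le_Kq_t(x,h)+\varepsilon(t)k,\label{mon}\\
2q_s\big(x,\tfrac{h+h'}2\big)&\le_Kq_s(x,h)+q_s(x,h')+2\varepsilon(2s)k.\label{mid}
\end{align}
In particular,
\begin{equation}\label{pos}
D_s(x,h)+2\varepsilon(2s)k\in K.
\end{equation}

\begin{lemma}\label{l:basic}
Let $K$ be normal and let $f$ be strongly cone paraconvex.
\begin{enumerate}
\item[(i)] $f$ is locally Lipschitz.
\item[(ii)] $f$ is G\^ateaux differentiable at $x$ if and only if $\liminf_{t\to0^+}\|D_t(x,h)\|=0$ for all $h\in B_X$. For each $h$, the mapping $x\mapsto f'(x)h$ is continuous on the set of such points.
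\item[(iii)] $f$ is Fr\'echet differentiable at $x$ if and only if $\liminf_{t\to0^+}d_t(x)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{mon}, applied to $h$ and $-h$, and by \eqref{pos},
\[
0\le_Kq_t(x,h)-q_s(x,h)+\varepsilon(t)k\le_KD_t(x,h)+4\varepsilon(2t)k.
\]
With $\beta(t)=5\gamma\|k\|\varepsilon(2t)$ we obtain
\begin{equation}\label{key}
\|q_t(x,h)-q_s(x,h)\|\le\gamma\|D_t(x,h)\|+\beta(t),\qquad0<s\le t.
\end{equation}
As $f$ is locally bounded, \eqref{key} with a fixed small $t$ gives (i).

The conditions in (ii) and (iii) are clearly necessary. Under the condition in (ii), estimate \eqref{key} shows that the directional derivative $p(h)=\lim_{s\to0^+}q_s(x,h)$ exists, and $p$ is odd. Applying \eqref{mid} to $h,h'$ and to $-h,-h'$, we see that $p$ is additive. It is positively homogeneous, and bounded by (i), so it is the G\^ateaux derivative. Under the condition in (iii) the convergence is uniform on $B_X$, again by \eqref{key}. Finally, let $s\to0$ in \eqref{key}. As $z\to x$ through points of G\^ateaux differentiability we get
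\[
\limsup\|f'(z)h-f'(x)h\|\le2\gamma\|D_t(x,h)\|+2\beta(t),
\]
and the right-hand side tends to $0$ with $t$.
\end{proof}

The next lemma adapts the scalarization argument of \cite{B82}.

\begin{lemma}\label{l:scal}
Let $K$ be normal, let decreasing sequences in $K$ converge, and let $\ell\in Y^*$ be positive on $K\setminus\{0\}$. Then a strongly cone paraconvex mapping $f$ is G\^ateaux differentiable wherever $\ell\circ f$ is.
\end{lemma}
\begin{proof}
Take $t_n\downarrow0$ with $\sum\varepsilon(2t_n)<\infty$. By \eqref{mon} and \eqref{pos}, the vectors $D_{t_n}(x,h)+2\sum_{m\ge n}\varepsilon(2t_m)k$ form a decreasing sequence in $K$. If $\ell\circ f$ is G\^ateaux differentiable at $x$, then $\ell$ vanishes at the limit, so the limit is $0$. Now use Lemma \ref{l:basic}(ii).
\end{proof}

The necessity statements below rest on two constructions.

\begin{proposition}\label{p:normal}
If $K$ is not normal, then there is a continuous $K$-convex mapping $f:\mathbb R\to Y$ which is nowhere differentiable.
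\end{proposition}
\begin{proof}
Choose $0\le_Ku_n\le_Kv_n$ with $\|u_n\|=1$ and $\|v_n\|\le10^{-7n}$. Put $a_n=10^{-2n}$, $b_n=10^{4n}$, and
\[
W(t)=\sum_na_n\cos(b_nt)u_n,\qquad f(t)=W(t)+\frac{t^2}2\sum_na_nb_n^2v_n.
\]
The $n$-th summand of $f$ has second derivative $a_nb_n^2(v_n-\cos(b_nt)u_n)\in K$, so $f$ is $K$-convex. We now argue as for the Weierstrass function. Given $t$ and $n$, choose $|h|\le\pi/b_n$ with $|\cos b_n(t+h)-\cos b_nt|\ge1$. The terms with other indices contribute at most $(\pi+2)a_n/99$ to $\|W(t+h)-W(t)\|$. Thus $\|W(t+h)-W(t)\|/|h|\ge a_nb_n/(2\pi)\to\infty$.
\end{proof}

We use the factorization theorem of \cite{DFJP} in the following form: every weakly compact subset of a Banach space $E$ is contained in $J(B_X)$ for some reflexive $X$ and some $J\in L(X,E)$.

\begin{proposition}\label{p:null}
Let $K$ be normal and let $(k_i)_{i\in I}$ be an infinite family of unit vectors in $K$ such that $(y^*(k_i))_i\in c_0(I)$ for all $y^*\in Y^*$. Then there are a reflexive space $X$ and a Lipschitz $K$-convex mapping $f:X\to Y$ which is nowhere Fr\'echet differentiable. If $I$ is countable, $X$ is separable. If $I$ is uncountable, $f$ is nowhere G\^ateaux differentiable.
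\end{proposition}
\begin{proof}
Let $E\subset c_0(I)$ be the completion of the finitely supported families under the norm $\|a\|_E=\max_\pm\|\sum\pm a_ik_i\|$. For $a\ge0$, normality gives $\|a\|_E\le2\gamma\|\sum a_ik_i\|$. By Mazur's lemma, every infinite set of unit vectors $e_i$ therefore has convex combinations of arbitrarily small norm. So $(e^*(e_i))_i\in c_0(I)$ for all $e^*\in E^*$, and $\{e_i\}\cup\{0\}$ is weakly compact.

Take a reflexive $X$, an operator $J:X\to E$ and $h_i\in B_X$ with $Jh_i=e_i$. We may assume that the $h_i$ span a dense subspace of $X$. The mapping $f(x)=\sum_i|(Jx)_i|k_i$ is $K$-convex and $\|J\|$-Lipschitz, and
\[
D_t(x,h_i)=2\max\{0,\,1-|(Jx)_i|/t\}\,k_i.
\]
As $Jx\in c_0(I)$, we get $d_t(x)\ge2$ for all $x$ and $t$. If $I$ is uncountable, then $(Jx)_i=0$ for some $i$, and $D_t(x,h_i)=2k_i$ for all $t$.
\end{proof}

\section{G\^ateaux differentiability}\label{s:G}

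A closed pointed cone in a separable space always has a base. This condition becomes visible only when the separability assumptions of \cite{BL} are dropped.

\begin{theorem}\label{th:G}
Let $K$ be a closed convex cone in a reflexive space $Y$. The following are equivalent:
\begin{enumerate}
\item[(i)] every strongly cone paraconvex mapping from an open convex subset of an Asplund space into $Y$ is G\^ateaux differentiable on a dense $G_\delta$ set;
\item[(ii)] every continuous $K$-convex mapping from a reflexive space into $Y$ has a point of G\^ateaux differentiability;
\item[(iii)] $K$ is normal and has a base.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\ell\in K^*$ the function $\ell\circ f$ is strongly paraconvex. Hence (iii) implies (i) by Theorem \ref{th:rol}, Fact \ref{f:dan} and Lemma \ref{l:scal}. Clearly (i) implies (ii).

Assume (ii). By Proposition \ref{p:normal}, $K$ is normal. Suppose that it has no base. Then any sequence of functionals has a common zero in $K\setminus\{0\}$. Indeed, dominate them by $\ell_n\in K^*$ as in \eqref{krein}, and take a zero of $\sum2^{-n}\ell_n/(1+\|\ell_n\|)$ in $K\setminus\{0\}$.

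Every reflexive space admits an injective operator $T$ into some $c_0(\Gamma)$ \citep{AL}. By transfinite induction we can thus choose unit vectors $k_i\in K$, $i<\omega_1$, such that the $Tk_i$ have pairwise disjoint supports. Every weak cluster point of a sequence of distinct $k_i$ lies in $\ker T=\{0\}$. By reflexivity all such sequences are weakly null, and Proposition \ref{p:null} contradicts (ii).
\end{proof}

\section{Fr\'echet differentiability}\label{s:F}

By \eqref{pos}, the Schur property reduces the Fr\'echet differentiability of $f$ at a point to that of all the functions $y^*\circ f$. The difficulty is that $Y^*$ may be nonseparable, so that uncountably many exceptional sets have to be controlled at once. The following condition allows us to do this. It is a weak form of the network conditions studied in \cite{SW} and \cite{GKKM}.

\begin{definition}\label{def:N}
A Banach space $Y$ has \emph{property} (N) if each separable closed subspace $Y_0$ has a countable family $\mathcal N$ of subsets with the following property. For every weakly null sequence $(y_n)$ in $Y_0$ and every $y^*\in Y_0^*$, there is $M\in\mathcal N$ such that $|y^*|\le1$ on $M$ and $y_n\in M$ for infinitely many $n$.
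\end{definition}

\begin{example}\label{e:N}
Property (N) is invariant under isomorphisms and passes to subspaces. It holds in the following cases.

(a) \emph{Schur spaces.} Take the balls $\frac1mB_{Y_0}$.

(b) \emph{Asplund spaces.} Take the sets $\{y\in mB_{Y_0}:|y_i^*(y)|\le1/2\}$, where $(y_i^*)$ is dense in $Y_0^*$.

(c) \emph{The spaces $L_1(\mu)$ and the trace class on $\ell_2$.} Suppose that a separable space $Y$ contains a weakly compact absolutely convex set $W$ such that, for each $\tau>0$, each weakly compact set lies in $mW+\tau B_Y$ for some $m$. This is so for $L_1[0,1]$ and for the trace class \citep{SW}, and separable subspaces of $L_1(\mu)$ embed in $L_1[0,1]$. Take the sets $V+2\tau B_Y$, where $\tau$ is rational and $V$ runs through countable bases of weak neighbourhoods of $0$ in the weakly metrizable sets $2mW$. Given $(y_n)$ and $y^*$, choose $\tau$ with $4\tau\|y^*\|\le1$ and $w_n\in mW$ with $\|y_n-w_n\|\le\tau$. Along a subsequence $w_n\to w$ weakly, and $\|w\|\le\tau$. So any $V\subset\{|y^*|\le1/2\}$ from the base for $2mW$ will do.

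(d) \emph{Countable $c_0$-sums and $\ell_p$-sums, $1\le p<\infty$, of spaces with} (N). Choose $r$ and a rational $\tau$ such that the tails of all $y_n$ beyond $r$ have norm at most $\tau$, and the tail of $y^*$ has norm at most $1/(2\tau)$. For $p=1$ this is possible because weakly null sequences have uniformly small tails. Then apply (N) successively to the first $r$ coordinates, with the components of $2ry^*$.
\end{example}

\begin{theorem}\label{th:F}
Let $K$ be a closed convex cone in a Banach space $Y$. Consider the conditions:
\begin{enumerate}
\item[(i)] Asplund's theorem holds for $K$;
\item[(ii)] every continuous $K$-convex mapping from a separable reflexive space into $Y$ has a point of Fr\'echet differentiability;
\item[(iii)] $K$ is normal and has the Schur property.
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii). If $Y$ has property (N), the three conditions are equivalent. If $Y$ contains no isomorphic copy of $\ell_1$, each of them holds if and only if $K$ has a bounded base.
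\end{theorem}
\begin{proof}
The first implication is trivial, and the second follows from Propositions \ref{p:normal} and \ref{p:null}. From now on we assume (iii), and $f:\Omega\to Y$ is a strongly cone paraconvex mapping on an Asplund space $X$.

\emph{Step 1. Spaces without $\ell_1$.} In such a space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set (\cite{OR}, \cite{BFT}; Kaplansky's theorem reduces this to the separable case). If $K$ had no bounded base, each $\ell\in K^*$ would have infimum $0$ on the unit vectors of $K$. By \eqref{krein}, $0$ would lie in their weak closure, against the Schur property. So there is $\ell$ with $\ell(y)\ge\|y\|$ on $K$. By \eqref{pos}, $d_t(x)\to0$ at each point where $\ell\circ f$ is Fr\'echet differentiable. Theorem \ref{th:rol} and Lemma \ref{l:basic} give (i).

In the remaining steps $Y$ has property (N).

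\emph{Step 2. Separable reduction.} Let $U_m$ be the interior of the set of those $x$ for which $d_t(x)<1/m$ with some $t<1/m$. Near each point, $d_t$ is continuous for small $t$. By Lemma \ref{l:basic}, the set of points of Fr\'echet differentiability is therefore $\bigcap U_m$. If this set is not dense, some $U_m$ is not dense. Then there are a ball $U$ and $t_0>0$ such that $f$ is Lipschitz on $U+t_0B_X$ and $d_t\ge1/m$ on $U$ for all $t<t_0$.

Start with a countable $\mathbb Q$-linear subspace which meets $U$. For each of its points $x\in U$ and each rational $t<t_0$, adjoin a sequence in $B_X$ along which the supremum $d_t(x)$ is approached. Take the $\mathbb Q$-linear span, repeat countably many times, and let $X_0$ be the closure of the union. The restriction of $f$ to $X_0$ still has $d_t\ge1/m$ on $U\cap X_0$ for rational $t<t_0$, so it is nowhere Fr\'echet differentiable there. Its values and $k$ lie in a separable closed subspace $Y_0$, which we order by $K\cap Y_0$. It is thus enough to find one point of Fr\'echet differentiability when $X^*$ and $Y$ are separable.

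\emph{Step 3. Choice of the point.} If $(\ell_i)$ is weak$^*$ dense in $K^*\cap B_{Y^*}$, then $\sum2^{-i}\ell_i$ is positive on $K\setminus\{0\}$. By Theorem \ref{th:rol}, Fact \ref{f:dan} and Lemma \ref{l:scal}, $f$ is G\^ateaux differentiable on a dense $G_\delta$ set $G$.

Let $(V_m)$ be a decreasing base of weak neighbourhoods of $0$ in $2B_X$. We may assume that $\mathcal N$ consists of closed sets and is stable under finite unions. For all $T\in L(X,Y)$ and $y^*\in Y^*$ there are $m$ and $M\in\mathcal N$ with
\begin{equation}\label{net}
T(V_m)\subset M\subset\{|y^*|\le1\}.
\end{equation}
Otherwise, list the members $M_1,M_2,\dots$ of $\mathcal N$ contained in $\{|y^*|\le1\}$, and choose $h_m\in V_m$ with $Th_m\notin M_1\cup\dots\cup M_m$. The weakly null sequence $(Th_m)$ then violates (N).

The countably many sets $A(m,M)=\{z\in G:f'(z)(V_m)\subset M\}$ are closed in $G$ by Lemma \ref{l:basic}(ii). As $G$ is a Baire space, some $x\in G$ lies on the relative boundary of none of them.

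\emph{Step 4. Differentiability at $x$.} Fix $y^*\in K^*$ and put $g=y^*\circ f$. We claim that $g':G\to X^*$ is norm continuous at $x$. If not, there are $z_n\to x$ in $G$, $h_n\in B_X$ and $\delta>0$ such that $\xi_n=g'(z_n)-g'(x)$ satisfies $\xi_n(h_n)\ge4\delta$. The sequence $(\xi_n)$ is weak$^*$ null. Passing to a subsequence, we may assume that $(h_n)$ is weakly Cauchy and $|\xi_{n+1}(h_n)|\le\delta$. Apply \eqref{net} to $f'(x)$ and $y^*/\delta$. Then $x\in A(m,M)$, so $z_n\in A(m,M)$ for large $n$. Also $h_{n+1}-h_n\in V_m$ for large $n$. This gives $3\delta\le\xi_{n+1}(h_{n+1}-h_n)\le2\delta$, and the claim follows.

For $z\in G$ near $x$ and $r=\|z-x\|$, inequality \eqref{mon} at $x$ and at $z$ yields
\[
g'(x)(z-x)-r\varepsilon(r)y^*(k)\le g(z)-g(x)\le g'(z)(z-x)+r\varepsilon(r)y^*(k).
\]
By the claim and the density of $G$, the function $g$ is Fr\'echet differentiable at $x$. This holds for every $y^*\in K^*$, and $Y^*=K^*-K^*$. Consequently, for all $t_n\to0^+$ and $h_n\in B_X$, the vectors $D_{t_n}(x,h_n)+2\varepsilon(2t_n)k\in K$ tend weakly to $0$. By the Schur property they tend to $0$ in norm. Hence $d_t(x)\to0$, and Lemma \ref{l:basic}(iii) applies.
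\end{proof}

\begin{example}
Let $Y$ be the $\ell_1$-sum of the spaces $L_1([0,1];\ell_2^n)$, with its natural cone. It has (N) by Example \ref{e:N}. The cone has the Schur property, because the cone of each summand has a bounded base and weakly null sequences have uniformly small tails. So Asplund's theorem holds for it. Yet it has no bounded base, since the orthant of $\ell_2^n$ requires $\|\ell\|\ge\sqrt n$, and $L(\ell_2,Y)$ is not separable.
\end{example}

\section{A cone with the Schur property for which Asplund's theorem fails}\label{s:ex}

Let $B$ be the open unit ball of $H=\ell_2$.

\begin{theorem}\label{th:ex}
There are a closed normal cone $K\subset C[0,1]$ with the Schur property and with nonempty interior, and a Lipschitz, order bounded, $K$-convex mapping $f:B\to C[0,1]$, such that $f$ is G\^ateaux differentiable everywhere and Fr\'echet differentiable nowhere.
\end{theorem}

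The coordinates of $f$ will be convex functions, and the cone will come from the second differences of $f$. The Schur property requires the following: if each term of a sequence in the cone is detected by some coordinate, then one functional detects infinitely many terms. We achieve this by closing the set of coordinates under two gluing operations.

Put $U=2B$, $\sigma(x)=\|x\|^2$ and $\Delta g(x,h)=g(x+h)+g(x-h)-2g(x)$. A \emph{gap} is a finite sum
\[
\mu(g)=\sum_ic_i\,\Delta g(x_i,h_i),\qquad c_i>0,\quad x_i\pm h_i\in B.
\]
The points $x_i$ and $x_i\pm h_i$ are its \emph{nodes}. Gaps are nonnegative on convex functions. A nonempty family $Q$ of convex G\^ateaux differentiable functions on $U$ is \emph{regular} if its members have a common Lipschitz constant $L\ge1$ and, for each $h\in H$, the derivatives $\partial_h\varphi$, $\varphi\in Q$, are uniformly equicontinuous on $U$. Below, primes denote derivatives along a line with direction $h$, in the sense of distributions.

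\begin{lemma}[gluing on separated sets]\label{l:S}
For every regular family $Q$ there are regular families $S_j(Q)$, $j\in\mathbb N$, with the following properties.
\begin{enumerate}
\item[(a)] For all $\Phi\in S_j(Q)$ and $z\in H$ there is $\varphi\in Q$ such that
\[
\Delta\Phi(x,h)\le\Delta\varphi(x,h)+8jL\|h\|^2\quad\text{if }x\pm h\in U\cap B(z,1/(2j)).
\]
\item[(b)] Let $\varphi_n\in Q$, and let $\mu_n$ be gaps whose sets of nodes are at mutual distances at least $\delta>0$. Then for some $j$ and some $\Phi\in S_j(Q)$ we have $\mu_n(\Phi)\ge\mu_n(\varphi_n)$ for all $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_j(Q)$ consist of the functions
\[
\Phi=2jL\sigma+\sum_n\chi_n\cdot(\varphi_n-\varphi_n(0)),\qquad\varphi_n\in Q,
\]
where $\chi_n:H\to[0,1]$ are $C^1$, both $\chi_n$ and $\nabla\chi_n$ are $j$-Lipschitz, and the supports of the $\chi_n$ are at mutual distances at least $1/j$. An open ball of radius $1/(2j)$ meets at most one support. By the product rule, $\Phi''=\sum\chi_n\varphi_n''+e$ with $0\le e\le8jL\|h\|^2$. This gives convexity and (a). The product rule for first derivatives gives regularity.

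For (b) we use the theorem of \cite{LL}: a bounded Lipschitz function on $H$ can be approximated uniformly within $1/4$ by a $C^1$ function $u$, where the Lipschitz constants of $u$ and $\nabla u$ depend only on that of the given function. Let $F_n$ be the set of nodes of $\mu_n$. Apply the theorem to $\max\{0,1-3\operatorname{dist}(\cdot,F_n)/\delta\}$, and compose with a fixed smooth function $\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. For $j$ large enough we obtain admissible $\chi_n$ with $\chi_n=1$ on $F_n$. On $F_n$, the function $\Phi$ then equals $\varphi_n$ plus a convex function.
\end{proof}

The second operation glues infinitely many functions on sets shrinking to one point. In the Hilbert norm, each cut-off would cost a fixed increase of slope along every ray. We avoid this by cutting off in weaker and weaker norms and by taking a smoothed maximum in place of a sum.

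\begin{lemma}[gluing at a point]\label{l:P}
For every regular family $Q$ there is a regular family $P(Q)$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\rho>0$ there are $C_\rho$ and $N_\rho$ for which the following holds. Each $\Phi\in P(Q)$ has a centre $z\in\overline B$ and functions $\varphi_1,\varphi_2,\ldots\in Q$, independent of $\rho$, such that
\[
\Delta\Phi(x,h)\le C_\rho\|h\|^2+\sum_{n\le N_\rho}\Delta\varphi_n(x,h)
\]
whenever $x\pm h\in U$, $\|x-z\|\ge2\rho$ and $\|h\|<\rho$.
\item[(b)] Let $z\in\overline B$ and $\varphi_n\in Q$. Let $\mu_n$ be gaps with nodes in $B(z,r_n)\setminus\{z\}$, where $r_n\to0$. Then some $\Phi\in P(Q)$ satisfies $\mu_n(\Phi)\ge\mu_n(\varphi_n)$ for infinitely many $n$.
\item[(c)] For every $z\in B$ there are arbitrarily small $h\ne0$ such that $\Delta\Phi(z,h)\ge\|h\|$ for some $\Phi\in P(Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
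The letter $c$ denotes constants which depend only on $L$.

\emph{Step 1. The pieces.} For $a\in\mathbb N$ let $\pi_a$ be the projection onto the first $a$ coordinates, and put
\[
|y|_a^2=a^{-2}\|\pi_ay\|^2+\|y-\pi_ay\|^2.
\]
Then $\|y\|/a\le|y|_a\le\|y\|$, and $|y|_a\downarrow0$ as $a\to\infty$. By regularity there are decreasing numbers $0<R_a\le(10a)^{-4}$ such that
\[
\|\pi_a(\nabla\varphi(x)-\nabla\varphi(x'))\|\le1/a\quad\text{for }\varphi\in Q,\ \|x-x'\|\le2aR_a.
\]
Let $E_a=\{y:|y|_a\le2R_a\}$, so that $\|y\|\le2aR_a$ on $E_a$. For $z\in\overline B$ and $\varphi\in Q$ put
\begin{equation}\label{psi}
\psi(y)=\varphi(z+y)-\varphi(z)-\partial_y\varphi(z),\qquad y\in U-z\subset3B.
\end{equation}
On $E_a$ we have $|\partial_h\psi|\le3L|h|_a$, and hence $0\le\psi\le6LR_a$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and put $\chi_a(y)=\theta(|y|_a^2/R_a^2)$. Then $|\chi_a'|\le c|h|_a/R_a$ and $|\chi_a''|\le c|h|_a^2/R_a^2$. Therefore
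\begin{equation}\label{cut}
(\chi_a\psi)''=\chi_a\psi''+e,\qquad|e|\le c|h|_a^2/R_a\text{ on }E_a,\quad e=0\text{ off }E_a.
\end{equation}
To compensate for $e$, put
\[
s_a(y)=(|y|_a^2+\|y\|^4)^{1/2},\qquad g_a=(s_a^2+R_a^2)^{1/2}-R_a.
\]
Here $g_a+R_a$ is the function $w(v)=(\|v\|^2+R_a^2)^{1/2}$ on the Hilbert space $(H,|\cdot|_a)\oplus_2\mathbb R$, evaluated at $v=(y,\|y\|^2)$. The Hessian of $w$ lies between $R_a^2w^{-3}$ and $w^{-1}$ times the identity, and $0\le\langle\nabla w,v''\rangle\le2\|h\|^2$. Moreover $w\ge\|y\|^2$, and $w^2\le6R_a^2$ on $E_a$. It follows that
\begin{equation}\label{g}
0\le g_a''\le c\|h\|^2/\|y\|^2\text{ on }3B,\qquad g_a''\ge|h|_a^2/(15R_a)\text{ on }E_a.
\end{equation}
By \eqref{cut} and \eqref{g} there is $\Lambda\ge5$, depending only on $L$, such that $\chi_a\psi+\lambda g_a$ is convex for all $\lambda\ge\Lambda$.

\emph{Step 2. Definition of $P(Q)$.} The data are a point $z\in\overline B$, integers $1\le a_1<a_2<\cdots$, functions $\varphi_n\in Q$ and numbers $0<\eta_n\le R_{a_n}$. Let $\psi_n$ correspond to $\varphi_n$ by \eqref{psi}, and let $\xi_n$ be independent random variables, uniformly distributed on $[0,1]$. Put
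\begin{gather*}
p_n=\chi_{a_n}\psi_n+\Lambda(1+1/a_n)g_{a_n}-\eta_n,\\
\Phi(z+y)=\mathbb E\,\sup_n\big(p_n(y)+2^{-a_n}\xi_n\|y\|^2\big).
\end{gather*}
Let $P(Q)$ be the set of all these $\Phi$. The $p_n$ are convex, $p_n(0)=-\eta_n$, $\partial_hp_n(0)=0$, and
\begin{equation}\label{slope}
|\partial_hp_n(y)|\le c\big(|h|_{a_n}+\|y\|\,\|h\|\big).
\end{equation}
So the functions $\Phi$ are convex, have a common Lipschitz constant, and satisfy $\Phi(z)=0$.

\emph{Step 3. Away from the centre only boundedly many pieces matter.} Let $m>n$, $a=a_n$ and $b=a_m$. Since $g_b\le s_b$,
\begin{equation}\label{later}
p_m(y)+2^{-b}\|y\|^2\le6LR_b+\Lambda(1+1/b)s_b(y)+2^{-b}\|y\|^2.
\end{equation}
On the other hand $p_n\ge\Lambda(1+1/a)(s_a-R_a)-R_a$. Each of $s_b(y)$, $\|y\|^2$ and $\|y\|/a$ is at most $s_a(y)$, and $2^{-b}\le1/(a(a+1))$. Hence
\[
p_n(y)-p_m(y)-2^{-b}\|y\|^2\ge\frac{\Lambda-1}{a(a+1)}s_a(y)-cR_a\ge a^{-3}\Big(\|y\|-\frac ca\Big).
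\]
Given $\rho>0$, fix an integer $A\ge c/\rho$ so large that $\|y\|\le\rho$ on $E_a$ for all $a\ge A$. Let $N\le A$ be the first index with $a_N\ge A$. For $\|y\|>\rho$ the terms after the $N$-th do not affect the supremum. Thus
\begin{gather*}
\Phi(z+y)=\Psi\big(p_1(y),\dots,p_N(y),\|y\|^2\big),\\
\Psi(t_1,\dots,t_N,u)=\mathbb E\max_{n\le N}(t_n+2^{-a_n}\xi_nu).
\end{gather*}
For $u>\rho^2$ the maximizing index $\nu$ is almost surely unique. So $\Psi$ is differentiable, with $\partial\Psi/\partial t_n=\mathbb P(\nu=n)$ and $\partial\Psi/\partial u=\mathbb E(2^{-a_\nu}\xi_\nu)$. If each variable changes by at most $\delta$, then $\nu$ can change only when two terms, with indices $n<m\le N$, differ by at most $4\delta$. Here $a_n<A$, so conditioning on $\xi_m$ bounds the probability for one pair by $8\delta\,2^A/\rho^2$. Consequently $\nabla\Psi$ is Lipschitz on $\{u>\rho^2\}$, with a constant independent of the data.

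\emph{Step 4. Property (a) and regularity.} Let $C$ denote constants which depend only on $Q$ and $\rho$. Let $y=x-z$ and $h$ be as in (a), and expand $\Psi$ to first order at $(p_1(y),\dots,p_N(y),\|y\|^2)$. Its partial derivatives lie in $[0,1]$, and the $p_n$ are convex and uniformly Lipschitz. So
\[
\Delta\Phi(x,h)\le\sum_{n\le N}\Delta p_n(y,h)+C\|h\|^2.
\]
On $\{\|y\|>\rho\}$ we have $\chi_{a_N}=0$, while $R_{a_n}\ge R_A$ for $n<N$. By \eqref{cut} and \eqref{g}, $p_n''\le\psi_n''+C\|h\|^2$ on this set for all $n\le N$. This proves (a) with $N_\rho=A$.

Fix $h$. For each fixed value of $a_n$, the functions $\partial_hp_n$ are uniformly equicontinuous over all data. Together with \eqref{g} for the $N$-th piece and the chain rule, this shows that the functions $\partial_h\Phi(z+\cdot)$ are uniformly equicontinuous on $\{\|y\|\ge2\rho\}$, for every $\rho>0$. For $y\ne0$ we also have
\[
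|\partial_h\Phi(z+y)|\le\sup_n|\partial_hp_n(y)|+\|y\|\,\|h\|.
\]
This bound tends to $0$ as $y\to0$, uniformly in the data. Indeed, \eqref{slope} handles large $a_n$. The finitely many other values of $a_n$ are handled by equicontinuity, since $\partial_hp_n(0)=0$. Hence $\Phi$ has G\^ateaux derivative $0$ at $z$, and $P(Q)$ is regular.

\emph{Step 5. Property (b).} Let $z+F_n$ be the set of nodes of $\mu_n$. We choose $a_m$, $n_m$ and $\eta_m$ recursively, in this order, and build $p_m$ from $\varphi_{n_m}$.

As $b\to\infty$, the right-hand side of \eqref{later} tends to $\Lambda\|y\|^2$. Choose $b=a_m$, larger than the previous ones, so that it is less than $2\Lambda\|y\|^2$ on the finite set $\bigcup_{l<m}F_{n_l}$. Next choose $n_m$, larger than the previous ones, so that on $F_{n_m}$ we have $\|y\|\le R_{a_m}$ and $p_l(y)+\|y\|^2<0$ for all $l<m$. This is possible because $p_l(0)<0$. Finally choose $0<\eta_m\le R_{a_m}$ with $\eta_m\le\Lambda\|y\|^2$ on $F_{n_m}$.

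Let $y\in F_{n_m}$ and $a=a_m$. Then $\chi_a(y)=1$ and
\[
g_a(y)\ge\frac{s_a(y)^2}{3R_a}\ge\frac{\|y\|^2}{3a^2R_a}\ge3\|y\|^2.
\]
So $p_m(y)\ge2\Lambda\|y\|^2$, and the $m$-th term always gives the supremum. Thus, on the nodes of $\mu_{n_m}$, the function $\Phi$ equals $\varphi_{n_m}$ plus a convex function. This proves (b).

\emph{Step 6. Property (c).} Take any data with centre $z$ and with $a_1=a$ large, and let $h=R_ae_{a+1}$. Then $\Phi(z)=0$ and
\[
\Phi(z\pm h)\ge p_1(\pm h)\ge5(\sqrt2-1)R_a-R_a\ge\|h\|.\qedhere
\]
\end{proof}

Let $\mathcal Q$ be the smallest collection of regular families which contains $\{\sigma\}$ and is stable under $P$ and all $S_j$. It is countable. We call a sequence of gaps $(\mu_n)$ \emph{null} if $\mu_n(\varphi)\to0$ for each $\varphi\in\bigcup\mathcal Q$.

\begin{proposition}\label{p:unif}
If $(\mu_n)$ is null, then $\sup_{\varphi\in Q}\mu_n(\varphi)\to0$ for every $Q\in\mathcal Q$.
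\end{proposition}
\begin{proof}
We first note the following.

$(*)$ \emph{Let $Q\in\mathcal Q$, $\varphi_n\in Q$ and $\inf_n\mu_n(\varphi_n)>0$. If the sets of nodes of the $\mu_n$ are uniformly separated, or shrink to a point $z$, then $(\mu_n)$ is not null.}

This follows from Lemmas \ref{l:S}(b) and \ref{l:P}(b), since $S_j(Q)$ and $P(Q)$ belong to $\mathcal Q$. In the second case we first translate $\mu_n$ so that $z$ is not a node. The translation can be taken so small that the nodes stay in $B$ and still shrink to $z$, and that the values on $1$-Lipschitz functions change by at most $1/n$.

The proposition is trivial for $Q=\{\sigma\}$. Assume that it holds for $Q$, and let $Q'$ be $P(Q)$ or $S_j(Q)$. If it fails for $Q'$, there are a null sequence $(\mu_n)$, functions $\Phi_n\in Q'$ and $\delta>0$ with $\mu_n(\Phi_n)\ge\delta$. By the identity
\[
\Delta g(x,2h)=\Delta g(x-h,h)+2\Delta g(x,h)+\Delta g(x+h,h),
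\]
we may assume that all steps $h_i$ in $\mu_n$ have norm less than $1/n$. For $V\subset H$, let $\mu_n^V$ be the sum of the terms with $x_i\in V$. Any sequence of such partial sums is again null.

Let $Q'=P(Q)$, and let $z_n$ be the centre of $\Phi_n$. By Lemma \ref{l:P}(a), for each $\rho>0$ and large $n$,
\[
\mu_n^{H\setminus B(z_n,2\rho)}(\Phi_n)\le C_\rho\mu_n(\sigma)+N_\rho\sup_{\varphi\in Q}\mu_n(\varphi)\longrightarrow0.
\]
Hence there are $r_n\to0$ such that $\mu_n^{B(z_n,r_n)}(\Phi_n)\ge\delta/2$ for large $n$. The sequence $(z_n)$ has a subsequence which is convergent or uniformly separated. Either case contradicts $(*)$ for $Q'$.

Let $Q'=S_j(Q)$ and $\rho=1/(4j)$. In the same way, Lemma \ref{l:S}(a) gives $\mu_n^{B(z,\rho)}(\Phi_n)\to0$ for each fixed $z$. We define increasing indices $n_m>2/\rho$ and gaps $\mu_m'=\mu_{n_m}^{V_m}$ recursively. Here $V_m$ is the set of points at distance at least $\rho$ from the finitely many nodes of $\mu_1',\dots,\mu_{m-1}'$, and $n_m$ is so large that $\mu'_m(\Phi_{n_m})\ge\delta/2$. The sets of nodes of the $\mu_m'$ are at mutual distances at least $\rho/2$. This again contradicts $(*)$ for $Q'$.
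\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ex}]
Write $\mathcal Q=\{Q_1,Q_2,\dots\}$. Let $L_r$ be the Lipschitz constant of $Q_r$ and put $w_r=2^{-r}/L_r$. Let $Z$ be the $\ell_1$-sum of the spaces $\ell_\infty(Q_r)$, and define the $1$-Lipschitz mapping
\[
f_0:B\to Z,\qquad f_0(x)_r(\varphi)=w_r\big(\varphi(x)-\varphi(0)\big).
\]
Let $K_0$ be the closure of the convex cone of all $\mu(f_0)$, where $\mu$ is a gap. It lies in the positive cone of the Banach lattice $Z$, so it is normal. The mapping $f_0$ is continuous and midpoint $K_0$-convex, hence $K_0$-convex. By regularity and dominated convergence, $\|\Delta f_0(x,th)\|/t\to0$ for all $x$ and $h$. So $f_0$ is G\^ateaux differentiable by Lemma \ref{l:basic}(ii). It is nowhere Fr\'echet differentiable, by Lemma \ref{l:P}(c) applied to $P(\{\sigma\})$.

Suppose that $K_0$ contains a weakly null sequence of unit vectors. After a small perturbation they have the form $\mu_n(f_0)$. The coordinate functionals show that $(\mu_n)$ is null. Put $m_{n,r}=w_r\sup_{\varphi\in Q_r}\mu_n(\varphi)$. Then $\sum_rm_{n,r}=1$, while $m_{n,r}\to0$ for each $r$ by Proposition \ref{p:unif}. Along a subsequence there are therefore disjoint finite sets $I_n\subset\mathbb N$ and functions $\varphi_r\in Q_r$ with $\sum_{r\in I_n}w_r\mu_n(\varphi_r)>1/2$. The functional $y\mapsto\sum_{r\in\bigcup I_n}y_r(\varphi_r)$ is positive and bounded on $Z$, and exceeds $1/2$ on this subsequence. This is a contradiction, so $K_0$ has the Schur property.

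The closed span of $f_0(B)$ is separable. By the Banach--Mazur theorem we may regard it as a subspace of $C[0,1]$. In $\mathbb R\oplus C[0,1]$, which is isomorphic to $C[0,1]$, put
\[
K=\{(t,y):t\ge\operatorname{dist}(y,K_0)\},\qquad f=(0,f_0).
\]
This closed convex cone contains $\{0\}\times K_0$ and has $(1,0)$ as an interior point. Thus $f$ is $K$-convex and, being bounded, order bounded. If $(t_n,y_n)\in K$ is weakly null, then $\operatorname{dist}(y_n,K_0)\le t_n\to0$, and so $\|y_n\|\to0$. Finally, let $0\le_K(t,y)\le_K(s,v)$. Then $0\le t\le s$ and $\operatorname{dist}(y,K_0)+\operatorname{dist}(v-y,K_0)\le s$. As the norm is monotone on $K_0$, this gives $\|y\|\le\|v\|+2s$. Hence $K$ is normal.
\end{proof}

\section{Conclusions}

Theorems \ref{th:G}, \ref{th:F} and \ref{th:ex} give the following answers to Rolewicz's problem for Asplund domains.

\begin{theorem}
Let $K$ be a closed convex cone in a Banach space $Y$.
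\begin{itemize}
\item[(i)] If $Y$ is reflexive, then Asplund's theorem holds for $K$ if and only if $K$ has a bounded base. Its G\^ateaux version holds if and only if $K$ is normal and has a base.
\item[(ii)] If $Y$ does not contain $\ell_1$ or has property (N), in particular if $Y=L_p(\mu)$ with $1\le p<\infty$, then Asplund's theorem holds for $K$ if and only if $K$ is normal and has the Schur property.
\item[(iii)] If $Y$ contains an isomorphic copy of $C[0,1]$, then the criterion in (ii) fails for some cone in $Y$.
\end{itemize}
\end{theorem}

For a compact space $T$, the space $C(T)$ contains no copy of $\ell_1$ when $T$ is scattered, and contains $C[0,1]$ otherwise. So the criterion is valid for all cones in $C(T)$ exactly when $T$ is scattered. We do not know how to describe the cones in $C[0,1]$ for which Asplund's theorem holds.

\end{document}
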